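# A Short Proof of the Fairness and Regret Guarantees for Cooperative Traffic Signal Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—The FCTSC algorithm of Shao et al. controls traffic signals by combining a linear contextual bandit, virtual queues, and fictitious play. Its main guarantee is the regret bound $|S|T/(2\eta)+C_2\sqrt T\log(TL)+C_3\sqrt T$. We give a short, self-contained proof under two conditions that the original argument uses but its statement omits. The exploration parameter must be a large enough multiple of $\sqrt{\log(TL)}$, and the neighbors must either stay close to a fixed distribution or be tracked at the rate that the original argument asserts. The proof expands two squares, one for the queues and one for the least-squares error. The second expansion handles both reward estimation and fictitious play, so neither equilibrium theory nor a self-normalized inequality is needed. The fairness theorem follows without either condition. Counterexamples show that the regret bound becomes false if either condition is dropped.

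**Index Terms**—Traffic signal control, Contextual bandit, Fairness, Fictitious play, Recursive least squares

## 1 Introduction

A signal controller that learns online has to keep traffic moving, give every movement its share of green time, and anticipate neighboring intersections. Shao et al. [1] designed the Fair Cooperative Traffic Signal Control (FCTSC) algorithm for this purpose. Their main result [1, Theorem 3] bounds its regret over $T$ rounds by

$$\mathcal R_F\le \frac{|S|T}{2\eta}+C_2\sqrt T\log(TL)+C_3\sqrt T. \tag{1}$$

Here $S$ is the set of movement signals, $\eta$ weighs reward against fairness, and $L$ bounds the observations.

Their proof imports its two hardest steps. Firstly, it takes a convergence rate for fictitious play from the theory of perturbed games and urn processes. Secondly, it refers to the LinUCB analysis in [2, Chapter 19]. That analysis needs an exploration parameter that grows with the horizon. It also assumes unbiased observations, whereas the regression in FCTSC is biased by errors in the agent's beliefs.

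We replace both steps with one lemma. The key observation is that *fictitious play is essentially ridge regression on the constant feature 1*. The one-step recursion of ridge regression controls the parameter error and the cumulative prediction error together. The bandit needs the former, and the beliefs need the latter. Our contributions are as follows:

- We prove the fairness theorem [1, Theorem 1] on every sample path, with an explicit rate, for every feasible requirement, including those on the boundary.
- We prove (1) for the unchanged algorithm and every $\eta>0$, with explicit constants and with a constant in place of $C_3\sqrt T$. We require an exploration parameter $\alpha=\sqrt{c\log(TL)}$ with $c$ large enough, and one of the two neighbor conditions in Section 5.2.
- We show that (1), read with no conditions, is false. It can fail when $\alpha$ is fixed, and it can fail for unrestricted neighbors even when they all run FCTSC. The equilibrium claim [1, Theorem 2] is also false as stated, and we do not use it.

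## 2 Related Works

Virtual queues and the drift-plus-penalty method are developed by Neely [3]. Li, Liu, and Ji [4] combined them with UCB to enforce minimum selection fractions, and Liu et al. [5] combined them with LinUCB. Our Lemma 1 is a sample-path form of this standard argument. Deriving both regret and constraint violation from one inequality without strict feasibility is also known [3], [6].

The usual LinUCB analysis rests on the self-normalized inequality of Abbasi-Yadkori et al. [7]. Kirschner and Krause [8] extended it to features averaged over a context distribution, and treated the bias of sample averages separately. The recursion in our Lemma 2 is older: it appears in Lai and Wei [9], and Dani et al. [10] combined it with Freedman's inequality. The idea of letting a negative quadratic term absorb the noise comes from online-to-confidence-set arguments [11], [12].

The shortest proof of (1) that we can assemble from these works follows [5], [7], and [8]. Besides the drift argument, it needs the method of mixtures, a conversion to confidence ellipsoids, a bias estimate, the elliptical potential lemma, and concentration of empirical frequencies. Moreover, bounding the frequencies round by round gives a cumulative squared error of $O(\log^2T)$, which costs an extra factor $\sqrt{\log T}$ in the regret.

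In this paper, Lemma 2, used twice, does all five jobs and loses no such factor. The only probabilistic results we cite are Hoeffding's lemma and Ville's inequality.

## 3 System Overview and Problem

### 3.1 System Overview

We fix one intersection and omit its index. Each phase $a\in\mathcal A$ is a subset of $S$, with indicator vector $g(a)\in\{0,1\}^S$. In round $t$, the agent selects a phase $a_t$, its neighbors select one of $H$ joint phases $h_t$, and the agent receives a reward $r_t\in[r_{\min},r_{\max}]$. Put $\Delta=r_{\max}-r_{\min}>0$. Logarithms are natural, and unmarked norms are Euclidean.

**Definition 1 (Fairness).** A requirement $f\in(0,1)^S$ is *feasible* if some policy achieves $\frac1T\sum_{t\le T}\mathbb E[g(a_t)]\ge f$, for some horizon or in the limit inferior. A distribution $p$ on $\mathcal A$ is *fair* if $\sum_a p(a)g(a)\ge f$.

We assume throughout that $f$ is feasible. A fair distribution then exists: take the time average of the laws of $a_t$ under that policy, or a limit point of these averages.

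### 3.2 Contextual MAB Modeling and Problem Formulation

Before acting, the agent sees an observation $o_t\in\mathbb R^d$ and, for each joint phase $h$, an additional observation $o'_{t,h}\in\mathbb R^{d'}$. All observations have norm at most $L$, where $L\ge1$. They may depend on the past in any way. Write $z_{t,h}=(o_t,o'_{t,h})$.

Let $(\mathcal F_t)$ be a filtration such that $\mathcal F_t$ contains the earlier rounds, the current observations, and $a_t$. Let $P_t$ be the law of $h_t$ given $\mathcal F_t$. The linear model of [1] is

$$\mathbb E[r_t\mid\mathcal F_t]=\mu_t(a_t),\qquad \mu_t(a)=\sum_hP_t(h)\,z_{t,h}^\top\theta_a,$$

where the mean rewards $z_{t,h}^\top\theta_a$ lie in $[r_{\min},r_{\max}]$. We stack the unknown vectors $\theta_a$ into $\theta\in\mathbb R^D$, with $D=|\mathcal A|(d+d')$.

In each round, the benchmark uses a fair distribution $p_t^*$ that maximizes $\langle p,\mu_t\rangle$. As in [1, Eqs. (34)–(40)], the regret is

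$$\mathcal R_F=\mathbb E\sum_{t=1}^T\big(\langle p_t^*,\mu_t\rangle-\mu_t(a_t)\big).$$

## 4 The FCTSC Algorithm

We recall the algorithm, whose parameters are $\alpha,\eta>0$.

Firstly, fictitious play forms the empirical distribution $\hat P_t$ of $h_1,\dots,h_{t-1}$, with $\hat P_1$ fixed arbitrarily. The expected observation is $x_t=\sum_h\hat P_t(h)z_{t,h}$.

Secondly, each phase has a ridge estimate

$$A_{t,a}=I+\sum_{\tau<t:\,a_\tau=a}x_\tau x_\tau^\top,\qquad \hat\theta_{t,a}=A_{t,a}^{-1}\sum_{\tau<t:\,a_\tau=a}r_\tau x_\tau.$$

(The update in [1, Algorithm 1] uses an undefined symbol $\hat o_{t,i}$. We read it as $x_t$, since $h_t$ is observed only in the next round.) With $\|x\|_A^2=x^\top Ax$, the index $U_t(a)$ is

$$x_t^\top\hat\theta_{t,a}+\alpha\|x_t\|_{A_{t,a}^{-1}},\quad\text{clipped to }[r_{\min},r_{\max}].$$

Thirdly, starting from $Q_1=0\in\mathbb R^S$, the agent selects a phase and updates its virtual queues:

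$$a_t\in\arg\max_a\big\{\eta U_t(a)+\langle Q_t,g(a)\rangle\big\},\qquad Q_{t+1}=[Q_t+f-g(a_t)]^+. \tag{2}$$

## 5 Theoretical Analysis

We treat fairness first, then the convergence of the estimates and beliefs, and finally the regret.

### 5.1 Fairness Analysis

**Lemma 1.** On every sample path, and for all fair distributions $p_1,\dots,p_T$,

$$\frac12\|Q_{T+1}\|^2+\eta\sum_{t=1}^T\big(\langle p_t,U_t\rangle-U_t(a_t)\big)\le\frac{|S|T}2.$$

*Proof.* The maximum in (2) is at least the average under $p_t$. Since $Q_t\ge0$ and $p_t$ is fair,

$$\eta U_t(a_t)+\langle Q_t,g(a_t)\rangle\ge\eta\langle p_t,U_t\rangle+\langle Q_t,f\rangle.$$

Expanding the square therefore gives

$$\|Q_{t+1}\|^2-\|Q_t\|^2\le |S|+2\langle Q_t,f-g(a_t)\rangle\le|S|-2\eta\big(\langle p_t,U_t\rangle-U_t(a_t)\big).$$

Sum over $t$. □

**Theorem 1.** For every feasible $f$, all $\alpha,\eta>0$, and every $s\in S$, on every sample path,

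$$f_sT-\sum_{t=1}^Tg_s(a_t)\le Q_{T+1,s}\le\sqrt{(|S|+2\eta\Delta)T}.$$

In particular, all queues are mean rate stable, that is, $\mathbb E[Q_{T,s}]/T\to0$.

*Proof.* The first inequality follows by summing $Q_{t+1}\ge Q_t+f-g(a_t)$. The second holds because each summand in Lemma 1 is at least $-\Delta$. □

### 5.2 Convergence Analysis

From now on $T\ge2$. We use two textbook facts [2].

- *Hoeffding's lemma.* If $\xi$ has mean $b$ and lies in an interval of length $\Delta$, then $\mathbb E[\exp(s\xi)]\le\exp(sb+s^2\Delta^2/8)$ for all real $s$.
- *Ville's inequality.* A nonnegative supermartingale started at 1 ever exceeds $T$ with probability at most $1/T$.

Consider a general ridge regression. The feature $\phi_t\in\mathbb R^n$ is $\mathcal F_t$-measurable with $\|\phi_t\|^2\le K$, and the response $y_t$ is $\mathcal F_{t+1}$-measurable. Fix $v\in\mathbb R^n$, and suppose that all $y_t$ and $\phi_t^\top v$ lie in one fixed interval of length $\Delta$. Define

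$$A_t=I+\sum_{\tau<t}\phi_\tau\phi_\tau^\top,\qquad \hat v_t=A_t^{-1}\sum_{\tau<t}y_\tau\phi_\tau,\qquad W_t=\|\hat v_t-v\|_{A_t}^2,$$

$$w_t=\|\phi_t\|_{A_t^{-1}}^2,\qquad \ell_t=\frac{w_t}{1+w_t},\qquad u_t=\frac{\phi_t^\top(\hat v_t-v)}{1+w_t},\qquad b_t=\mathbb E[y_t\mid\mathcal F_t]-\phi_t^\top v.$$

Thus $W_t$ is the parameter error, $u_t$ is a damped prediction error, and $b_t$ is the bias.

**Lemma 2.** Let $\Lambda=n\log(1+TK)$. Then $\sum_{t\le T}\ell_t\le\Lambda$. Moreover, with probability at least $1-1/T$, for all $0\le k\le T$,

$$W_{k+1}+\frac14\sum_{t\le k}u_t^2\le\|v\|^2+\Delta^2(\Lambda+2\log T)+2\sum_{t\le k}b_t^2. \tag{3}$$

*Proof.* We have $\ell_t\le\log(1+w_t)=\log(\det A_{t+1}/\det A_t)$, and the eigenvalues of $A_{T+1}$ are at most $1+TK$. This gives the first claim.

Put $\xi_t=y_t-\phi_t^\top v$ and $e_t=\phi_t^\top(\hat v_t-v)$, so that $|\xi_t|\le\Delta$ and $u_t=(1-\ell_t)e_t$. The definitions give

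$$\hat v_{t+1}=\hat v_t+(\xi_t-e_t)A_{t+1}^{-1}\phi_t.$$

Also $\phi_t^\top A_{t+1}^{-1}\phi_t=\ell_t$, because $A_{t+1}A_t^{-1}\phi_t=(1+w_t)\phi_t$. Expanding the square,

$$\begin{aligned}W_{t+1}-W_t&=e_t^2+2e_t(\xi_t-e_t)+\ell_t(\xi_t-e_t)^2\\&=\ell_t\xi_t^2+(1-\ell_t)(2e_t\xi_t-e_t^2)\\&\le\Delta^2\ell_t+2u_t\xi_t-u_t^2.\end{aligned}\tag{4}$$

Apply Hoeffding's lemma conditionally on $\mathcal F_t$ with $s=u_t/\Delta^2$, and use $2u_tb_t\le u_t^2/2+2b_t^2$:

$$\mathbb E\Big[\exp\frac{2u_t\xi_t}{2\Delta^2}\,\Big|\,\mathcal F_t\Big]\le\exp\frac{2u_tb_t+\frac14u_t^2}{2\Delta^2}\le\exp\frac{\frac34u_t^2+2b_t^2}{2\Delta^2}.$$

Hence $\exp(M_k/(2\Delta^2))$ is a supermartingale started at 1, where

$$M_k=\sum_{t\le k}\Big(2u_t\xi_t-\tfrac34u_t^2-2b_t^2\Big).$$

By Ville's inequality, with probability at least $1-1/T$, we have $M_k\le2\Delta^2\log T$ for all $k$. Summing (4) from $W_1=\|v\|^2$ now gives (3). □

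Next, we turn to the beliefs. Let $\nu_t(a)=x_t^\top\theta_a\in[r_{\min},r_{\max}]$ be the mean reward under $\hat P_t$. Centering the rewards and applying Cauchy–Schwarz gives

$$\beta_t:=\max_a|\mu_t(a)-\nu_t(a)|\le\frac{\Delta\sqrt H}2\|\hat P_t-P_t\|. \tag{5}$$

**Definition 2 (Neighbor Conditions).** For a constant $\kappa\ge0$, we consider two alternatives.

- **(N1)** There is a nonrandom distribution $P$ with $\sum_{t\le T}\|P_t-P\|^2\le\kappa\log T$ almost surely.
- **(N2)** $\sum_{t\le T}\beta_t^2\le\kappa\log T$ almost surely.

The argument in [1, Eqs. (48)–(49)] uses both a fixed true distribution for the neighbors and a belief error of order $1/\sqrt t$. The former is (N1) with $\kappa=0$, and the latter implies (N2). Either one alone suffices here. If the mean reward is exactly linear in $x_t$, as under a literal reading of [1, Eq. (4)], then (N2) holds with $\kappa=0$ for arbitrary neighbors.

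**Theorem 2.** Under (N1), with probability at least $1-H/T$,

$$\sum_{t\le T}\|\hat P_t-P_t\|^2\le(84H+27\kappa)\log T.$$

*Proof.* Fix $h$. Apply Lemma 2 with $\phi_t=1$, $y_t=\mathbb I(h_t=h)$, $v=P(h)$, and the interval $[0,1]$. Then $A_t=t$ and $b_t=P_t(h)-P(h)$, and

$$u_t=\frac{(t-1)\hat P_t(h)-tP(h)}{t+1},\qquad\text{so}\qquad \hat P_t(h)-P_t(h)=u_t-b_t+\frac{2\hat P_t(h)-P(h)}{t+1}.$$

With probability at least $1-1/T$, (3) gives $\sum_t u_t^2\le24\log T+8\sum_tb_t^2$. The squares of the last fraction sum to at most $\sum_{t\ge1}4/(t+1)^2\le4\log T$. Therefore

$$\sum_{t\le T}\big(\hat P_t(h)-P_t(h)\big)^2\le3\Big(28\log T+9\sum_{t\le T}b_t^2\Big).$$

Take a union bound and sum over $h$. □

### 5.3 Regret

Set $B=\Delta^2H(21H+7\kappa)$ under (N1), and $B=\kappa$ under (N2). By (5) and Theorem 2, in either case

$$\sum_{t\le T}\beta_t^2\le B\log T\quad\text{with probability at least }1-H/T. \tag{6}$$

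**Theorem 3.** Assume (N1) or (N2). Let $\alpha^2=c\log(TL)$, where

$$c\ge c_0:=2\|\theta\|^2+(3D+2)\Delta^2+2B.$$

Then, for every feasible $f$ and every $\eta>0$,

$$\mathcal R_F\le\frac{|S|T}{2\eta}+6\sqrt{cD}\,\sqrt T\log(TL)+2\Delta(H+1).$$

In particular, (1) holds with $C_2=6\sqrt{cD}$ and $C_3=2\Delta(H+1)$.

*Proof.* Define

$$\rho_t=\max_a\big(\mu_t(a)-U_t(a)\big)+U_t(a_t)-\mu_t(a_t)\le2\Delta.$$

Lemma 1 with $p_t=p_t^*$ gives

$$\mathcal R_F\le\frac{|S|T}{2\eta}+\mathbb E\sum_{t\le T}\rho_t. \tag{7}$$

Write $\lambda=\log(TL)>1/2$, and note that $\alpha\ge\Delta$. Apply Lemma 2 with $v=\theta$ and $y_t=r_t$, taking $\phi_t\in\mathbb R^D$ to be $x_t$ in block $a_t$ and zero elsewhere. The blocks of $A_t$ and $\hat v_t$ are exactly $A_{t,a}$ and $\hat\theta_{t,a}$. Also $|b_t|\le\beta_t$ and $\Lambda=D\log(1+2TL^2)\le3D\lambda$. By (3) and (6), outside an event of probability at most $(H+1)/T$,

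$$\sum_{t\le T}\beta_t^2\le\alpha^2/2\qquad\text{and}\qquad W_t\le c_0\lambda\le\alpha^2\ \text{ for all }t\le T.$$

Suppose these bounds hold. Cauchy–Schwarz gives $|x_t^\top\hat\theta_{t,a}-\nu_t(a)|\le\alpha\|x_t\|_{A_{t,a}^{-1}}$. Since $\nu_t(a)$ lies in the clipping interval, $U_t(a)\ge\nu_t(a)$ for every $a$, and

$$\big(U_t(a_t)-\nu_t(a_t)\big)^2\le\min\{\Delta^2,4\alpha^2w_t\}\le\ell_t\Delta^2+(1-\ell_t)4\alpha^2w_t\le5\alpha^2\ell_t.$$

Thus $\rho_t\le\alpha\sqrt{5\ell_t}+2\beta_t$. By Cauchy–Schwarz again,

$$\sum_{t\le T}\rho_t\le\alpha\sqrt{15D\lambda T}+\alpha\sqrt{2T}\le6\alpha\sqrt{D\lambda T}=6\sqrt{cD}\,\sqrt T\lambda.$$

The exceptional event adds at most $2\Delta(H+1)$ to the expectation in (7). □

In [1], the exploration parameter is written as $\alpha=1+\sqrt{\log(2/\delta)/2}$. The choice $\delta=(TL)^{-2c_0}$ gives $c_0\le c\le2c_0+4$, so Theorem 3 covers this parametrization. Tuning needs only upper bounds on $\|\theta\|$ and $\kappa$.

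The constants $C_2$ and $C_3$ do not depend on $\eta$ or $f$. Under the hypotheses of Theorem 3, taking $\eta=\sqrt T$ therefore gives regret $O(\sqrt T\log(TL))$, while Theorem 1 bounds the fairness deficit by $O(T^{3/4})$.

## 6 Performance on Hard Instances

This section shows why the statements of [1] need qualification. Every instance has $S=\{1,2\}$, rewards in $[0,1]$, $L=1$, and $f$ strictly inside the feasibility region.

### 6.1 Fixed Exploration

Insufficient exploration is a familiar cause of linear regret; see [13] for a recent LinUCB example. The virtual queues do not prevent it.

**Proposition 1.** For each fixed $\alpha\ge1$, there are an $\eta$ and an instance satisfying (N1) and (N2) with $\kappa=0$ on which no constants $C_2,C_3$ make (1) hold for all $T$.

*Proof.* Take an isolated intersection with $x_t=1$, $f=(\frac12,\frac12)$, and phases $a=\{1\}$ and $a'=\{1,2\}$. Phase $a$ pays independent Bernoulli$(\frac34)$ rewards, and $a'$ pays $\frac12$. If $a$ is played $N$ times, then $\mathcal R_F=\frac14\mathbb E[T/2-N]$. Theorem 1, applied to signal 2, gives $N\le T/2+O(\sqrt T)$ on every path.

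After $j$ plays of $a'$, its index is

$$\min\Big\{1,\frac j{2(j+1)}+\frac\alpha{\sqrt{j+1}}\Big\}\ge\frac12,$$

and its queue term is never below that of $a$. Let $m=\lceil4\alpha^2\rceil$. With probability $4^{-m}$, the reward sequence of $a$ begins with $m$ zeros. In that case its index after $m$ plays is $\alpha/\sqrt{m+1}<\frac12$, so $N\le m$.

Hence $\mathcal R_F\ge4^{-m}T/8-O(\sqrt T)$. For $\eta=16\cdot4^m$, the right side of (1) is $4^{-m}T/16+o(T)$. □

### 6.2 Unrestricted Neighbors

The next example uses the classical diagonal argument against deterministic prediction.

**Proposition 2.** There is a network of two intersections, both running FCTSC with deterministic tie-breaking, with the following property. For all $\alpha$, $\eta$, and $T$, some deterministic observation sequence makes the two regrets sum to $T/2$. Thus, for $\eta>4$, no tuning of $\alpha$ yields (1) for all observation sequences.

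*Proof.* Each agent has the phases $\{1\}$ and $\{2\}$, and $f=(\frac14,\frac14)$. Agent 1 earns 1 if it matches the phase of agent 2. Agent 2 earns 1 if it matches a privately observed phase $\sigma_t$. Otherwise they earn 0.

These rewards fit the linear model. Let $\mathbf e_1,\mathbf e_2$ be the unit vectors. Use $z_{t,h}=(0,\mathbf e_h)$ and $\theta_a=(0,\mathbf e_a)$ for agent 1, and $z_{t,h}=(\mathbf e_{\sigma_t},0)$ and $\theta_a=(\mathbf e_a,0)$ for agent 2.

The phase of agent 1 in round $t$ is determined by $\sigma_1,\dots,\sigma_{t-1}$. Define $\sigma_t$ recursively as the other phase. Exactly one agent then earns 1 in each round. The run is deterministic, so each $P_t$ is a point mass, and each benchmark earns $\frac34$ per round. The regrets sum to $\frac32T-T=T/2$, whereas (1) would bound this sum by $2T/\eta+o(T)$. □

### 6.3 Equilibrium

The claim in [1, Theorem 2] is that $\max_a\mu_t(a)-\mu_t(a_t)\to0$ almost surely. Consider an isolated intersection with $x_t=1$, whose phases $\{1\}$ and $\{2\}$ pay 1 and 0, and let $f=(\frac14,\frac14)$. Theorem 1 forces the second phase to be played infinitely often, so the gap equals 1 infinitely often.

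A time-averaged statement does hold once the queues are counted as part of the payoff. Let $V_t(a)=\mu_t(a)+\langle Q_t,g(a)\rangle/\eta$. Rule (2) gives $\max_aV_t(a)-V_t(a_t)\le\rho_t$. Under the hypotheses of Theorem 3, its proof therefore shows that

$$\frac1T\,\mathbb E\sum_{t\le T}\Big(\max_aV_t(a)-V_t(a_t)\Big)=O\Big(\frac{\log(TL)}{\sqrt T}\Big).$$

## 7 Conclusion

The analysis of FCTSC reduces to two expanded squares. The first proves fairness for every feasible requirement and accounts for the term $|S|T/(2\eta)$. The second controls both the reward estimates and fictitious play. Together they give the regret bound of [1] when $\alpha$ is a sufficiently large multiple of $\sqrt{\log(TL)}$ and (N1) or (N2) holds. Neither requirement can simply be removed. We leave open which traffic dynamics make a network of FCTSC agents satisfy a neighbor condition.

## References

[1] J. Shao, Y. Zhao, H. Sun, J. Cai, J. Wu, and M. Xiao, "Cooperative traffic signal online control using game theory and contextual bandit."

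[2] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[3] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[4] F. Li, J. Liu, and B. Ji, "Combinatorial sleeping bandits with fairness constraints," in *Proc. IEEE INFOCOM*, 2019. arXiv:1901.04891.

[5] X. Liu, B. Li, P. Shi, and L. Ying, "An efficient pessimistic-optimistic algorithm for stochastic linear bandits with general constraints," in *Proc. NeurIPS*, 2021. arXiv:2102.05295.

[6] D. Sarkar and A. Sinha, "A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression," arXiv:2602.05019, 2026.

[7] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. NeurIPS*, 2011.

[8] J. Kirschner and A. Krause, "Stochastic bandits with context distributions," in *Proc. NeurIPS*, 2019. arXiv:1906.02685.

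[9] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, no. 1, pp. 154–166, 1982.

[10] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. COLT*, 2008.

[11] O. Dekel, C. Gentile, and K. Sridharan, "Selective sampling and active learning from single and multiple teachers," *J. Mach. Learn. Res.*, vol. 13, 2012.

[12] K.-S. Jun, A. Bhargava, R. Nowak, and R. Willett, "Scalable generalized linear bandits: Online computation and hashing," in *Proc. NeurIPS*, 2017. arXiv:1706.00136.

[13] A. Ben Yahmed, M. Abeille, D. Janz, and C. Calauzènes, "Does LinUCB need valid confidence sets?" arXiv:2611.04641, 2026.
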